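# Sharp Noise Limits for the Cost Certificate of Robust and Kernelized Data-Enabled Predictive Control on Lipschitz Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how tight the performance guarantee of robust and kernelized data-enabled predictive control (RoKDeePC) can be made. We consider first-order Lipschitz plants, a prediction horizon $N$, and output noise bounded by $\varepsilon$, and we study the worst-case gap between the certified and the realized open-loop cost. If the kernel and the regressors are fixed in advance, some plant forces a gap of at least $\varepsilon^{2/(N+3)}/(32N)$, even with arbitrarily many exact offline data. This holds for every structured uncertainty set under the original tuning rule, and for every tuning under norm regularization, provided that the noise is covered. For small $\varepsilon$ and up to one logarithm, it extends to arbitrary experiments with standard kernels tuned on the data. The original algorithm attains the exponent with a suitable kernel and a grid experiment. We then show that a simplex constraint and a multiscale feature-space residual reduce the gap to $O(N\varepsilon\log(N/\varepsilon))$ on $\varepsilon$-dense data. With fixed features and a query-independent uncertainty set, no convex regularizer removes the logarithm.

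**Index Terms.** Data-driven control, kernel methods, lower bounds, predictive control, robust optimization.

## I. Introduction

A data-driven controller is easier to trust when it reports a bound on the cost that its input will incur. The value of this bound depends on how far it lies above the true cost.

Indirect methods obtain such bounds from a set of models consistent with the data. Tight error bounds are available for Lipschitz models [4] and for models of bounded norm in a reproducing kernel Hilbert space (RKHS) [5], [6].

Direct methods, such as data-enabled predictive control (DeePC) [2], place the uncertainty on the data matrices instead. For linear systems, structured uncertainty sets can make this less conservative [3]. Huang, Lygeros, and Dörfler [1] brought the approach to nonlinear systems. Their RoKDeePC algorithm penalizes the worst-case residual of a kernel equation, and its optimal value plus a prediction error bounds the realized cost. They point to their unstructured uncertainty sets as a source of conservativeness. Later work studies exact kernel representations [7], faster formulations [8], and closed-loop stability when the multi-step map has a known RKHS norm bound [9]. We are not aware of a lower bound on the conservativeness of the guarantee in [1].

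In this paper, we find the optimal dependence of this guarantee on the noise level for first-order Lipschitz plants. With features fixed in advance, the best worst-case gap has order $\varepsilon^{2/(N+3)}$, up to a factor polynomial in $N$. For $N=5$, the horizon of the first example in [1], this is $\varepsilon^{1/4}$. Neither structuring the uncertainty set under the original tuning rule nor retuning the norm-regularized problem improves the exponent. We then give a convex modification whose gap on dense data has order $\varepsilon\log(1/\varepsilon)$ for each fixed horizon. This order is optimal among convex modifications with fixed features and a query-independent uncertainty set. All results concern the certified open-loop cost, and do not imply poor closed-loop performance.

Several ingredients are borrowed. Averaging over orthogonal functions is the standard way to bound linear and kernel methods from below [10], [11]. Here it bounds noise amplification, with no limit on the number of features. The looseness of RKHS-norm bounds on Lipschitz constants is discussed in [12]. Feature-space residuals appear in [13], and simplex constraints are used for linear systems in [14]. Our multiscale kernel follows the idea of Assouad's embedding [15], and the logarithmic lower bound uses a Hilbert transform argument of the kind found in [16].

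Section II reviews RoKDeePC and defines the gap. Section III proves the lower bound and its attainability. Section IV treats convex modifications, and Section V concludes.

## Notation

Let $[n]=\{1,\dots,n\}$ and $\mathbb I=[-1,1]$. We write $\|\cdot\|$ for Euclidean, Hilbert space, and induced norms, and $\|\cdot\|_F$ for the Frobenius norm. The $i$th entry of $x$ is $x_{[i]}$, the $i$th unit vector is $e_i$, and ${\rm col}(\cdot)$ stacks its arguments. Throughout, $0<\varepsilon\le1/2$ and
$$d=N+1,\qquad \varepsilon_N=\varepsilon^{2/(N+3)}.$$

## II. Kernel-Based Cost Certificates

### A. Plants and data

Let $\mathcal F$ be the class of plants $y_{t+1}=F(y_t,u_t)$ with $F:\mathbb I^2\to\mathbb I$ and
$$|F(y,u)-F(y',u')|\le|y-y'|+2|u-u'|.$$
The regressor $x={\rm col}(y_0,u_0,\dots,u_{N-1})\in\mathcal X=\mathbb I^d$ determines the future outputs $f(x)={\rm col}(y_1,\dots,y_N)$. This is the setting of [1] with $T_{\rm ini}=1$, after dropping the input $u_N$, which affects none of these outputs. By induction,
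$$|f_{[i]}(x)-f_{[i]}(x')|\le|y_0-y_0'|+2\sum_t|u_t-u_t'|. \tag{1}$$
In particular, $\|f(x)-f(x')\|\le2d\|x-x'\|$.

Inputs are known exactly. Outputs are measured with error at most $\varepsilon$ and clipped to $\mathbb I$. We write $x\sim x'$ if two regressors have the same inputs and $|y_0-y_0'|\le\varepsilon$. The offline data are regressors $x_1,\dots,x_H$ and the matrix $Y=[f(x_1)\ \cdots\ f(x_H)]$. Hats mark quantities computed from noisy measurements. The measured online regressor $\hat x$ is called the query.

### B. Review of RoKDeePC

Given a positive semidefinite kernel $K$ and $\gamma>0$, let
$$k(x)={\rm col}(K(x_1,x),\dots,K(x_H,x)),\qquad V=[K(x_i,x_j)]_{ij}+\gamma I. \tag{2}$$
We use the identity as output weight and impose no output constraints. We also omit the input cost, which enters the certified and realized costs equally. For a reference $r$, the RoKDeePC cost is
$$c(\hat x,r)=\inf_g\ \sup_{(\Delta_Y,\Delta_V,\Delta_k)\in\mathcal D}\ \|(\hat Y+\Delta_Y)g-r\|+\lambda\|(\hat V+\Delta_V)g-\hat k(\hat x)-\Delta_k\|. \tag{3}$$
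In [1], the set $\mathcal D$ is given by $\|[\Delta_V\ \Delta_k]\|_F\le\rho_1$ and $\|\Delta_Y\|_F\le\rho_2$. By [1, Lemma III.1], (3) then becomes
$$c(\hat x,r)=\inf_g\ \|\hat Yg-r\|+\lambda\|\hat Vg-\hat k(\hat x)\|+h(g), \tag{4}$$
with $h(g)=\lambda\rho_1\sqrt{\|g\|^2+1}+\rho_2\|g\|$.

The tuning rule behind [1, Theorem III.3] is
$$\lambda\ge\|P\|,\qquad \beta\ge\sup_{x\in\mathcal X}\|f(x)-Pk(x)\|, \tag{5}$$
where $P=YV^{-1}$. If (5) holds and $\mathcal D$ contains the true deviation, then
$$\|f(x)-r\|\le c(\hat x,r)+\beta. \tag{6}$$
This follows from the identity $Pk(x)-r=(Yg-r)-P(Vg-k(x))$, valid for every $g$.

### C. Certificates and their gaps

**Definition II.1.** For a given plant and data set, a pair $(c,\beta)$ with $\beta\ge0$ is a *certificate* if (6) holds for all $x\sim\hat x$ and $r\in[-2,2]^N$. Its *gap* is
$$\eta=\sup_{x\sim\hat x,\ r\in[-2,2]^N}\ \big(c(\hat x,r)+\beta-\|f(x)-r\|\big).$$

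In all lower bounds the offline data are exact, so the only noise is in the query. We also allow any bounded feature map $k:\mathcal X\to\mathcal H$ into a real Hilbert space, and any linear $V:\mathbb R^H\to\mathcal H$. Besides (2), this includes weighted residuals and the feature-space residual $\|\sum_jg_j\phi(x_j)-\phi(x)\|$, where $\phi$ is a feature map of $K$. Define
$$\omega=\sup_{x\sim x'}\|k(x)-k(x')\|.$$
The next definition describes two ways in which one might try to improve [1].

**Definition II.2.** A certificate is *structured* if $c$ has the form (3), the rule (5) holds for some linear $P:\mathcal H\to\mathbb R^N$, and
$$(0,0,k(x)-k(\hat x))\in\mathcal D\quad\text{for all }x\sim\hat x. \tag{7}$$
The set $\mathcal D$ is otherwise arbitrary and may depend on $\hat x$.

A certificate is *norm-regularized* if $c$ has the form (4), with any $\lambda\ge0$, and
$$\max\{p(g),b\}\le h(g)\le p(g)+b$$
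for some seminorm $p$ and some constant $b\ge\lambda\omega$. The rule (5) is not required.

Condition (7) is the covering condition [1, Assumption 2] for exact offline data. The first class therefore includes the smallest admissible uncertainty set. For the Frobenius balls, (7) reads $\rho_1\ge\omega$, and we can take $p(g)=(\lambda\rho_1+\rho_2)\|g\|$ and $b=\lambda\rho_1$. The second class therefore includes every tuning of the original algorithm for which (6) and (7) hold, however (6) is proved. It also allows 1-norm regularizers.

## III. The Optimal Noise Exponent of RoKDeePC

### A. A necessary condition for a small gap

We first show that a tight certificate requires one linear predictor that is accurate everywhere and has small norm.

**Lemma III.1.** *Suppose that a structured or norm-regularized certificate has gap $\eta\le1/4$. For each $i\in[N]$ there is $a\in\mathcal H$ with*
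$$\sup_{x}|f_{[i]}(x)-\langle a,k(x)\rangle|\le2\eta,\qquad\|a\|\,\omega\le2\eta. \tag{8}$$

*Proof.* Consider a structured certificate and let $x\sim x'$. By (7) with $\hat x=x$,
$$c(x,f(x))\ge\lambda\inf_g\max\{\|Vg-k(x)\|,\|Vg-k(x')\|\}\ge\tfrac\lambda2\|k(x)-k(x')\|.$$
Hence $\eta\ge\beta+\lambda\omega/2$, and $a=P^*e_i$ satisfies (8).

Consider now a norm-regularized certificate. On $\mathcal H\times\mathbb R^N$, define the seminorm
$$\Psi(v,r)=\inf_g\ \|Yg-r\|+\lambda\|Vg-v\|+p(g).$$
We have $\max\{\Psi(k(x),r),b\}\le c(x,r)\le\Psi(k(x),r)+b$. Since $c(x,f(x))+\beta\le\eta$, it follows that
$$b+\beta\le\eta,\qquad\Psi(k(x),f(x))\le\eta.$$
For any unit vector $e$, inequality (6) gives $\Psi(k(x),f(x)+e)\ge1-\beta-b\ge1-\eta$. The triangle inequality then gives $\Psi(0,e)\ge1-2\eta\ge1/2$.

Thus $|r_{[i]}|\le2\Psi(0,r)$ for all $r$. By the Hahn–Banach theorem, there is a linear functional $\Lambda$ on $\mathcal H$ with
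$$|r_{[i]}-\Lambda(v)|\le2\Psi(v,r)\quad\text{for all }(v,r).$$
As $\Psi(v,0)\le\lambda\|v\|$, we can write $\Lambda=\langle a,\cdot\rangle$ with $\|a\|\le2\lambda$. Substituting $(v,r)=(k(x),f(x))$ proves the first part of (8). The second follows from $\lambda\omega\le b\le\eta$. ∎

### B. A family of hard plants

The hard plants are small perturbations of a unit delay. Fix $m\in\mathbb N$ and set
$$n=Nm,\qquad\delta=\frac1{4n},\qquad z_j=(4j-2)\delta\quad(j\in[n]).$$
Let $w$ be the odd function with $w(s)=\max\{0,\min\{s,2\delta-s\}\}$ for $s\ge0$. For signs $\xi,\zeta\in\{\pm1\}^n$, define
$$F(y,u)=u+\alpha(u)\psi(y), \tag{9}$$
$$\alpha(u)=\sum_{j}\zeta_j\max\Big\{0,1-\frac{|u-z_j|}\delta\Big\},\qquad\psi(y)=\sum_j\big(w(y-z_j)+\xi_jw(y+z_j)\big).$$
Let $\nu=(i,S)$ range over all $i\in[n]$ and $S=\{j_1<\dots<j_N\}\subseteq[n]$. There are $M=n\binom nN\ge m^d$ such indices. Put
$$x_\nu^\pm={\rm col}(-z_i\pm\delta,z_{j_1},\dots,z_{j_N}),\qquad\chi_\nu=\xi_i\prod_{j\in S}\zeta_j.$$

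**Lemma III.2.** *The plant (9) belongs to $\mathcal F$, and*
$$f_{[N]}(x_\nu^+)-f_{[N]}(x_\nu^-)=2\delta\chi_\nu.$$
*For independent uniform signs, the random variables $\chi_\nu$ are orthonormal.*

*Proof.* In each of $\alpha$ and $\psi$, the supports of the summands have disjoint interiors. Hence $\psi$ is 1-Lipschitz with $|\psi|\le\delta$, and $\alpha$ is $(1/\delta)$-Lipschitz with $|\alpha|\le1$. Also, $\alpha$ vanishes outside $[\delta,1-\delta]$. These facts give $F\in\mathcal F$.

We have $\psi(-z_i\pm\delta)=\pm\delta\xi_i$, and $\psi(z_j+s)=s$ for $|s|\le\delta$. By induction, the trajectory generated by $x_\nu^\pm$ is
$$y_t=z_{j_t}\pm\delta\,\xi_i\zeta_{j_1}\cdots\zeta_{j_t},\qquad t\in[N].$$
Finally, the $\chi_\nu$ are distinct multilinear monomials in the signs, so they are orthonormal. ∎

### C. Lower bounds

Some restriction on the features is needed to exclude kernels such as $f(x)^\top f(x')$, which already contain the model. We consider two alternatives.

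**Assumption 1 (Fixed features).** The map $k$ may depend on $N$ and $\varepsilon$, but not on the plant.

This holds for (2) with any kernel chosen in advance and any prescribed regressors. For the feature-space residual of such a kernel, it holds on any data.

**Assumption 2 (Tuned kernel, arbitrary data).** The map $k$ has the form (2), with $K$ in a fixed family $\mathcal K$. The sets
$$\{(x,x'):K(x^{\rm d},x)-K(x^{\rm d},x')>t\},\qquad K\in\mathcal K,\ x^{\rm d}\in\mathcal X,\ t\in\mathbb R,$$
form a class of VC dimension at most $d_{\mathcal K}$, where $1\le d_{\mathcal K}<\infty$. The kernel, the regressors, and their number may all depend on the plant.

This allows Hankel matrices and closed-loop experiments. A finitely parameterized class has finite VC dimension if membership can be decided with a bounded number of arithmetic operations, exponentials, and comparisons [17, Theorem 8.14]. Assumption 2 thus covers the Gaussian, exponential, and bounded-degree polynomial kernels of [1], with arbitrary hyperparameters.

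**Theorem III.3.**

*(i) Under Assumption 1, there is a plant in $\mathcal F$ for which every structured or norm-regularized certificate has*
$$\eta\ge\frac{\varepsilon^{2/(N+3)}}{32N}.$$

*(ii) Under Assumption 2, for each $\varepsilon\le\varepsilon_0(N,d_{\mathcal K})$ there is a plant in $\mathcal F$ for which every such certificate, for every $K\in\mathcal K$ and every data set, has*
$$\eta\ge\frac{\varepsilon^{2/(N+3)}}{32N\ln(1/\varepsilon)}.$$

*Proof.* We use the plants (9). Let $D_\nu=k(x_\nu^+)-k(x_\nu^-)$. Splitting the segment from $x_\nu^-$ to $x_\nu^+$ into steps of length at most $\varepsilon$ gives $\|D_\nu\|\le(1+2\delta/\varepsilon)\omega$.

Suppose that the signs and a number $\Gamma>0$ satisfy
$$\Big\|\sum_\nu\chi_\nu D_\nu\Big\|^2\le\Gamma^2\sum_\nu\|D_\nu\|^2, \tag{10}$$
$$m^{d/2}\ge\Gamma\max\{1,1/(\varepsilon m)\}. \tag{11}$$
We claim that $\eta\ge\delta/4=1/(16Nm)$. Otherwise, Lemmas III.1 and III.2 give $\chi_\nu\langle a,D_\nu\rangle\ge2\delta-4\eta>\delta$ for every $\nu$. Summing over $\nu$ and using (8) and (10), we obtain
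$$M\delta<\|a\|\,\Gamma\sqrt M\Big(1+\frac{2\delta}\varepsilon\Big)\omega\le\frac\delta2\,\Gamma\sqrt M\Big(1+\frac{2\delta}\varepsilon\Big).$$
Hence $m^{d/2}\le\sqrt M<\Gamma\big(\frac12+\frac1{4\varepsilon m}\big)$, which contradicts (11).

*Part (i).* The vectors $D_\nu$ do not depend on the signs. Orthonormality gives $\mathbb E\|\sum_\nu\chi_\nu D_\nu\|^2=\sum_\nu\|D_\nu\|^2$, so some signs satisfy (10) with $\Gamma=1$. The choice $m=\lceil1/\varepsilon_N\rceil\le2/\varepsilon_N$ satisfies (11), because $d/2+1=(N+3)/2$. The claim proves (i).

*Part (ii).* We need signs for which (10) holds for all kernels and data sets at once. For $K\in\mathcal K$ and $x^{\rm d}\in\mathcal X$, define $v\in\mathbb R^M$ by
$$v_\nu=K(x^{\rm d},x_\nu^+)-K(x^{\rm d},x_\nu^-).$$
Let $\mathcal T$ consist of the nonempty sets $\{\nu:v_\nu>t\}$ and $\{\nu:-v_\nu>t\}$, over all such $v$ and all $t$. By the Sauer–Shelah lemma [17], a class of VC dimension at most $d_{\mathcal K}$ induces at most $(M+1)^{d_{\mathcal K}}$ subsets of $M$ points. Thus $|\mathcal T|\le2(M+1)^{d_{\mathcal K}}\le{\rm e}^q$, where $q=2+d_{\mathcal K}\ln(M+1)$.

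For $T\in\mathcal T$, the variable $Z_T=|T|^{-1/2}\sum_{\nu\in T}\chi_\nu$ is a polynomial of degree $d$ in the signs, with $\mathbb EZ_T^2=1$. For such polynomials and $q\ge2$, Bonami's inequality [18, Theorem 9.21] gives $\mathbb E|Z_T|^q\le(q-1)^{qd/2}$. Summing over $\mathcal T$, we find signs with
$$|Z_T|\le{\rm e}\,q^{d/2}\quad\text{for all }T\in\mathcal T.$$
Fix these signs. Let $v_1^*\ge\dots\ge v_M^*$ be the sorted absolute entries of $v$. Then
$$\int_0^\infty|\{\nu:|v_\nu|>t\}|^{1/2}\,{\rm d}t=\sum_{l=1}^Mv_l^*(\sqrt l-\sqrt{l-1})\le\sum_{l=1}^M\frac{v_l^*}{\sqrt l}\le\sqrt q\,\|v\|,$$
by the Cauchy–Schwarz inequality and $1+\ln M\le q$. Writing the positive and negative parts of $v$ as integrals of indicators of their level sets, we get
$$\Big|\sum_\nu\chi_\nu v_\nu\Big|\le\Gamma\|v\|,\qquad\Gamma=2{\rm e}\,q^{(N+2)/2}.$$
Squaring and summing over $x^{\rm d}=x_1,\dots,x_H$ proves (10) for every kernel and data set.

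Now take $m=\lceil\ln(1/\varepsilon)/\varepsilon_N\rceil$. Since $M\le(Nm)^d$, we have $\Gamma=O(\ln^{(N+2)/2}(1/\varepsilon))$, with a constant depending only on $N$ and $d_{\mathcal K}$. On the other hand,
$$m^{d/2}\ge1/\varepsilon_N,\qquad\varepsilon m^{d/2+1}\ge\ln^{(N+3)/2}(1/\varepsilon).$$
For small $\varepsilon$, therefore, (11) holds and $m\le2\ln(1/\varepsilon)/\varepsilon_N$. The claim proves (ii). ∎

The proof has three further consequences.

- **Optimizing the input does not avoid the loss.** For structured certificates, the proof bounds $\beta+\lambda\omega/2$ itself. If $\mathcal D$ is independent of the query, as in [1], it contains both signs of each deviation in (7), so $c\ge\lambda\omega$ everywhere. The certified cost is then at least the stated bound for every input and reference, even when tracking is exact.
- **Stability does not change the exponent.** Replacing $\alpha$ by $\varrho\alpha$, with $0<\varrho<1$, makes the plants contractive in $y$ and multiplies both bounds by $\varrho^N$.
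- **Long horizons leave only logarithmic accuracy.** The proof applies to any output $y_{N'}$ with $N'\le N$. If $N\ge N'=\lceil\ln(1/\varepsilon)\rceil$, part (i) gives $\eta\ge1/(32{\rm e}^2\lceil\ln(1/\varepsilon)\rceil)$.

The loss also persists for any fixed degree of smoothness once the horizon is long enough.

**Proposition III.4.** *For $s\in\mathbb N$ there is $C_{N,s}>0$ with the following property. Under Assumption 1, there is a plant $F\in\mathcal F$, with all partial derivatives of order at most $s$ bounded by 1, for which every structured or norm-regularized certificate has $\eta\ge C_{N,s}\,\varepsilon^{2s/(N+3)}$.*

*Proof.* See the Appendix. ∎

A gap of order $\varepsilon$ thus requires $s\ge(N+3)/2$. We do not claim that the exponent in Proposition III.4 is attained for $s>1$.

### D. Attainability

The following result shows that the original algorithm, with its unstructured sets, reaches the exponent of Theorem III.3. Offline noise is now allowed.

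**Theorem III.5.** *Let $\varepsilon_N\le1/2$. There are a continuous kernel, a grid of prescribed regressors, and parameters $\gamma,\lambda,\rho_1,\rho_2,\beta$, depending only on $N$ and $\varepsilon$, with the following property. For every plant in $\mathcal F$ and all offline and online noise bounded by $\varepsilon$, the Frobenius balls contain the true deviation, (5) holds with $P=YV^{-1}$, and*
$$\eta\le66N^{3/2}\varepsilon^{2/(N+3)}.$$

*Proof.* Let $m=\lfloor1/\varepsilon_N\rfloor-1\ge1$ and $\delta=2/m$. Take as regressors the $H=(m+1)^d$ nodes of the grid of spacing $\delta$ in $\mathcal X$. Then
$$\delta\le6\varepsilon_N,\qquad\varepsilon\le\delta/4,\qquad\varepsilon\sqrt H\le\varepsilon_N.$$

We first construct the kernel. Let $\tau:\mathbb I\to\mathbb I$ be continuous, equal to each grid value on the $\delta/4$-neighborhood of that value, and affine in between. It is 2-Lipschitz. Let $\theta(x)\in\mathbb R^H$ be the vector of multilinear interpolation weights of ${\rm col}(\tau(y_0),u_0,\dots,u_{N-1})$. This is a probability vector supported on the vertices of a grid cell containing $x$. Define
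$$G=I+\delta^{-2}\sum_{\{i,j\}}(e_i-e_j)(e_i-e_j)^\top,\qquad A=G^{-1/2},\qquad K(x,x')=\theta(x)^\top A\theta(x'),$$
where the sum runs over the at most $dH$ edges of the grid.

Since $\theta(\hat x_j)=\theta(x_j)=e_j$, we have $\hat V=V=A+\gamma I$ and $\hat k=k=A\theta$. For each edge, $G\succeq\delta^{-2}(e_i-e_j)(e_i-e_j)^\top$, which implies $\|A(e_i-e_j)\|\le\delta$. The derivative of $\theta$ in $y_0$ is $\tau'/\delta$ times a convex combination of such edge differences. Hence $\omega\le2\varepsilon$, and the radii $\rho_1=2\varepsilon$ and $\rho_2=\varepsilon\sqrt{NH}$ cover the noise.

Next we verify (5). Take $\gamma=\varepsilon$ and $\lambda=3N\sqrt H$. By (1),
$$\|P\|^2\le\|YA^{-1}\|_F^2={\rm tr}(YGY^\top)\le NH(1+4d)\le\lambda^2.$$
Also by (1), $\|f(x)-Y\theta(x)\|\le\beta_0:=2d\delta\sqrt N$. Since $Pk=Y\theta-\gamma P\theta$, the rule (5) holds with $\beta=\beta_0+\lambda\varepsilon$.

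Finally, substitute $g=\theta(\hat x)$ in (4). The residual is $\gamma g$, and $\|g\|\le\|g\|_1=1$. Therefore
$$c(\hat x,r)\le\|f(x)-r\|+\beta_0+2\sqrt N\varepsilon+\lambda\varepsilon+2\sqrt2\,\lambda\varepsilon+\rho_2.$$
As $2\sqrt N\varepsilon+\rho_2\le\lambda\varepsilon$, we conclude that $\eta\le2\beta_0+6\lambda\varepsilon\le(48N^{3/2}+18N)\varepsilon_N$. ∎

## IV. Convex Modifications of RoKDeePC

The loss in Theorem III.3 is not caused by a lack of information. Let $\mu=\sup_{x\in\mathcal X}\min_j\|x-x_j\|$ be the fill distance of the data. By (1), the set-membership choice (cf. [4])
$$c(\hat x,r)=\min_j\big(\|\hat Ye_j-r\|+2d\|\hat x_j-\hat x\|\big),\qquad\beta=(4d+\sqrt N)\varepsilon,$$
is a certificate with gap $O(N(\mu+\varepsilon))$. In this section, we determine how close a convex modification of (3) can come to this rate.

### A. Simplex-constrained formulation

Let $J=1+\lceil\log_2(2\sqrt d/\varepsilon)\rceil$ and $\sigma_l=2^l\varepsilon$. Consider the kernel
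$$K(x,x')=\sum_{l=0}^{J-1}\sigma_l^2\exp\Big(-\frac{\|x-x'\|^2}{2\sigma_l^2}\Big).$$
It has the feature map $\phi=(\sigma_l\phi_l)_l$, where $\phi_l$ is a unit-norm feature map of the $l$th Gaussian. Since $1-{\rm e}^{-t}\le t$,
$$\|\phi(x)-\phi(x')\|\le\sqrt J\,\|x-x'\|. \tag{12}$$
Let $\Sigma=\{g\in\mathbb R^H:g\ge0,\ \sum_jg_j=1\}$. On this simplex, a small residual forces $g$ to concentrate on nearby data.

**Lemma IV.1.** *For all $g\in\Sigma$ and $x\in\mathcal X$,*
$$\sum_jg_j\|x_j-x\|\le\varepsilon+6\sqrt J\,\Big\|\sum_jg_j\phi(x_j)-\phi(x)\Big\|.$$

*Proof.* Let $t_j=\|x_j-x\|$. The vector $a=(\phi_l(x))_l$ has norm $\sqrt J$, and
$$\Big\langle a,\phi(x)-\sum_jg_j\phi(x_j)\Big\rangle=\sum_jg_j\sum_l\sigma_l\big(1-{\rm e}^{-t_j^2/(2\sigma_l^2)}\big).$$
All terms are nonnegative, and $t_j\le2\sqrt d\le\sigma_{J-1}$. If $t_j\ge\varepsilon$, some $l$ satisfies $t_j/2<\sigma_l\le t_j$. Its term is at least $(t_j/2)(1-{\rm e}^{-1/2})\ge t_j/6$. Hence every inner sum is at least $(t_j-\varepsilon)/6$, and the Cauchy–Schwarz inequality gives the result. ∎

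With $\lambda=12d\sqrt J$ and $\beta=2d\varepsilon$, define
$$c(\hat x,r)=\min_{g\in\Sigma}\ \|\hat Yg-r\|+\lambda\Big\|\sum_jg_j\phi(\hat x_j)-\phi(\hat x)\Big\|+(\sqrt N+2\lambda\sqrt J)\varepsilon. \tag{13}$$
This is (3) with $k=\phi$ and $g$ restricted to $\Sigma$. The uncertainty set bounds each column of $\Delta_Y$ by $\sqrt N\varepsilon$ and each column of $[\Delta_V\ \Delta_k]$ by $\sqrt J\varepsilon$. For a fixed query, (13) is a second-order cone program that requires only kernel evaluations.

**Theorem IV.2.** *For every plant in $\mathcal F$, every data set, and all offline and online noise bounded by $\varepsilon$, (13) is a certificate with*
$$\eta\le14dJ(\mu+4\varepsilon).$$
*In particular, $\eta=O(N\varepsilon\log(N/\varepsilon))$ if $\mu\le\varepsilon$.*

*Proof.* For $g\in\Sigma$, (1) and Lemma IV.1 give
$$\|f(x)-Yg\|\le2d\sum_jg_j\|x_j-x\|\le\beta+\lambda\Big\|\sum_jg_j\phi(x_j)-\phi(x)\Big\|.$$
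Passing to measured data changes $Yg$ by at most $\sqrt N\varepsilon$. By (12), it changes the residual by at most $2\sqrt J\varepsilon$. This proves (6).

To bound the gap, take $g=e_j$ with $\|x_j-x\|\le\mu$. Then $\|\hat x_j-\hat x\|\le\mu+2\varepsilon$, and so
$$\eta\le2d\mu+2\sqrt N\varepsilon+12dJ(\mu+4\varepsilon)+2d\varepsilon\le14dJ(\mu+4\varepsilon).\qquad∎$$

The map $\phi$ satisfies Assumption 1, so Theorem III.3 applies to every structured or norm-regularized certificate built on it. Formulation (13) escapes that bound because the vector $a$ in Lemma IV.1 can change with $x$. It improves the noise floor, but still needs dense data to reach it.

### B. Optimality among convex regularizers

Call a certificate *convex* if $c$ is obtained by adding a proper convex function $R:\mathbb R^H\to[0,\infty]$ of $g$ to the objective in (3). Here $R$ and $\mathcal D$ are independent of the query, $\mathcal D$ is bounded and satisfies (7), and $\lambda,\beta\ge0$ are arbitrary. This class includes the original RoKDeePC, formulation (13), and any fixed convex constraint on $g$.

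**Theorem IV.3.** *Under Assumption 1, there is a plant in $\mathcal F$ for which every convex certificate, even with exact offline data, has*
$$\eta\ge\frac\varepsilon6\ln\frac1{2\varepsilon}.$$

*Proof.* Let $n=\lfloor1/(2\varepsilon)\rfloor$. For $|i|\le2n$, put $x^i={\rm col}(i\varepsilon,1,0,\dots,0)$ and $k_i=k(x^i)$. Extend $(k_i)$ to all integers by repeating its end values. At most $4n$ increments $k_{i+1}-k_i$ are nonzero, and each has norm at most $\omega$. Define
$$s_j=\sum_{t=1}^n\frac{2k_j-k_{j+t}-k_{j-t}}{t^2}.$$
The sequence $(s_j)$ is obtained by passing the increments through a finite filter. For $0<|\vartheta|\le\pi$, the gain of this filter is
$$\frac{\sum_{t=1}^n(2-2\cos t\vartheta)/t^2}{2|\sin(\vartheta/2)|}\le\frac{\pi|\vartheta|}{2|\vartheta|/\pi}=\frac{\pi^2}2,$$
where we used $\sum_{t\ge1}(2-2\cos t\vartheta)/t^2=\pi|\vartheta|-\vartheta^2/2$. Parseval's identity gives $\sum_j\|s_j\|^2\le\pi^4n\omega^2$. Hence some $j$ with $|j|\le n$ has $\|s_j\|\le7\omega$.

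This index depends only on $k$. Choose the plant $F(y,u)=u(1-|y-j\varepsilon|)$, which belongs to $\mathcal F$. It satisfies $\|f(x^i)\|=1-|i-j|\varepsilon$ for $|i-j|\le n$.

Consider any convex certificate for this plant. The set $\mathcal D$ contains both signs of each deviation in (7), so $c\ge\lambda\omega$ everywhere. Taking $r=f(x)$ gives $\lambda\omega\le\eta$.

The objective is jointly convex in $g$ and $k(\hat x)$, and $\lambda$-Lipschitz in the latter. Thus $c(\hat x,0)=\Phi(k(\hat x))$ for a finite, convex, $\lambda$-Lipschitz function $\Phi$ on $\mathcal H$. Let $a$ be a subgradient of $\Phi$ at $k_j$, so that $\|a\|\le\lambda$. By (6) and the definition of $\eta$,
$$\langle a,k_j-k_{j\pm t}\rangle\ge\Phi(k_j)-\Phi(k_{j\pm t})\ge t\varepsilon-\eta,\qquad t\in[n].$$
Dividing by $t^2$ and summing over $t$ and both signs, we obtain
$$7\eta\ge7\lambda\omega\ge\langle a,s_j\rangle\ge2\varepsilon\ln(n+1)-4\eta.$$
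Since $n+1\ge1/(2\varepsilon)$, the result follows. ∎

## V. Conclusions

For first-order Lipschitz plants and features fixed in advance, the best worst-case gap of the RoKDeePC guarantee is $\varepsilon^{2/(N+3)}$, up to a factor polynomial in $N$. The original Frobenius-ball formulation attains this rate with a suitable kernel and a grid experiment. More data, structured uncertainty sets under the original tuning rule, and retuning of the norm regularizer all leave the exponent unchanged. A simplex constraint with a multiscale feature-space residual lowers the gap to order $\varepsilon\log(1/\varepsilon)$ on dense data, and this is optimal for convex certificates with fixed features. The exact exponent for smoother plants and the consequences for closed-loop performance remain open.

## Appendix: Proof of Proposition III.4

Let $n=\lceil1/\varepsilon_N\rceil$, $\ell=1/(2N)$, and $I_t=[2t\ell,(2t+1)\ell]$ for $0\le t<N$. Choose smooth functions $B_t$ with disjoint compact supports and $B_t=1$ on $I_t$. For $\nu=(\nu_0,\dots,\nu_N)\in\{n+1,\dots,2n\}^d$ and $\kappa,\kappa'\in(0,1]$, set
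$$G_0(y,u)=\frac{\kappa(\nu_0y+\nu_1u)}n,\qquad G_t(y,u)=\kappa y+\frac{\kappa^{t+1}\nu_{t+1}u}n\quad(1\le t<N),$$
$$F_\nu(y,u)=\sum_{t<N-1}B_t(u)G_t(y,u)+\frac{\kappa'}{n^s}B_{N-1}(u)\sin\Big(\frac{2\pi n}{\kappa^N\ell}G_{N-1}(y,u)\Big).$$
The coefficients of each $G_t$ are at most $2\kappa$. Choose first $\kappa$ and then $\kappa'$ small, depending only on $N$ and $s$. Then $F_\nu$ and its derivatives up to order $s$ are bounded by 1 on $\mathbb I^2$, so $F_\nu\in\mathcal F$. If $u_t\in I_t$ for all $t$, iterating the dynamics gives
$$f_{[N]}(x)=\kappa'n^{-s}\sin(2\pi\nu^\top x/\ell).$$

Let $x$ be the lower corner of $I_0\times I_0\times I_1\times\dots\times I_{N-1}$ plus a uniformly random element of $\frac\ell{5n}\{0,\dots,5n-1\}^d$. The functions $\chi_\nu(x)=\cos(2\pi\nu^\top x/\ell)$ are orthogonal with mean square $1/2$. Indeed, modulo $5n$, the sum $\nu+\nu'$ is never zero, and $\nu-\nu'$ is zero only if $\nu=\nu'$.

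Put $\delta=\ell/(8n)$, $x^\pm=x\pm\delta e_1$, and $D(x)=k(x^+)-k(x^-)$. Then $\|D(x)\|\le(1+1/(n\varepsilon))\omega$. By Bessel's inequality, one of the $n^d$ indices $\nu$ satisfies
$$\|\mathbb E[\chi_\nu D]\|\le n^{-d/2}\Big(1+\frac1{n\varepsilon}\Big)\omega\le2\omega.$$
For the plant $F_\nu$, we have
$$f_{[N]}(x^+)-f_{[N]}(x^-)=2\kappa'n^{-s}\sin\Big(\frac{\pi\nu_0}{4n}\Big)\chi_\nu(x),$$
and the sine is at least $1/\sqrt2$. If $\eta\le1/4$, we multiply by $\chi_\nu$, average, and apply (8) to obtain
$$\frac{\kappa'n^{-s}}{\sqrt2}-4\eta\le\langle a,\mathbb E[\chi_\nu D]\rangle\le2\|a\|\omega\le4\eta.$$
Thus $\eta\ge\kappa'n^{-s}/12$, which also holds if $\eta>1/4$. Since $n\le2/\varepsilon_N$, the result follows with $C_{N,s}=\kappa'2^{-s}/12$. ∎
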